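\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for the Picard-type deep learning
algorithm for fully-coupled FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji, Peng, Peng and Zhang proposed a Picard-type deep learning algorithm for
fully-coupled forward-backward stochastic differential equations (FBSDEs), and
showed that its continuous-time iterates converge when the terminal losses tend
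to zero. We prove their theorem by applying It\^o's formula once, to a weighted
difference of the squared forward and backward errors. The proof introduces no
auxiliary equation and uses no result from the theory of BSDEs or FBSDEs. It
works under a weaker smallness condition, and it also shows that the limiting
equation is uniquely solvable.
\\ \\
\textbf{Keywords} fully-coupled FBSDEs $\cdot$ Picard iteration $\cdot$
deep learning $\cdot$ Lyapunov function
\end{abstract}

\section{Introduction}

The theory of nonlinear backward stochastic differential equations (BSDEs) began
with the 1990 paper of Pardoux and Peng \cite{PP}. Problems in stochastic control
and finance often lead to a BSDE whose solution feeds back into a forward
equation. We are concerned with the fully-coupled system
\begin{equation}\label{eq:FBSDE}
\begin{cases}
X_t=X_0+\displaystyle\int_0^t b(s,X_s,Y_s,Z_s)\,\rmd s
      +\int_0^t\sigma(s,X_s,Y_s,Z_s)\,\rmd W_s,\\[2mm]
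Y_t=g(X_T)+\displaystyle\int_t^T f(s,X_s,Y_s,Z_s)\,\rmd s-\int_t^T Z_s\,\rmd W_s .
\end{cases}
\end{equation}
Pardoux and Tang \cite{PT} solved it by a contraction argument when the coupling
is weak.

E, Han and Jentzen \cite{EHJ} computed solutions of BSDEs by treating $Y_0$ and
$Z$ as controls and training neural networks on the loss $\E|Y_T-g(X_T)|^2$.
Ji, Peng, Peng and Zhang \cite{JPPZ} gave three algorithms of this kind for
\eqref{eq:FBSDE}. In the third, the forward equation is driven by the pair $(Y,Z)$
of the preceding iteration. Their main result \cite[Theorem 4]{JPPZ} states that,
under a smallness condition, the iterates converge to the solution of
\eqref{eq:FBSDE} if the losses tend to zero.

Their proof passes through two auxiliary sequences of FBSDEs: the exact Picard
iterates, and the exact Picard steps started from the computed iterates. It
compares the three sequences by a chain of forward and backward Gronwall
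estimates, and then takes the convergence of the exact iteration from \cite{PT}.
One could shorten this by appealing to the stability of contractions under
vanishing errors \cite{Os}. That route still needs the solvability of the
decoupled equations, a forward and a backward estimate to obtain the contraction,
and the stability of BSDEs in their terminal value.

There are many related error estimates. Han and Long \cite{HL} bounded the error
by the loss and the time step when $b$ and $\sigma$ are free of $Z$. Dependence of
$b$ on $Z$ is allowed in \cite{NHO,BF}, and fully-coupled monotone systems are
treated in \cite{RSZ}. Wang, Ni and Li \cite{WNL} analysed another loss by means
of the contraction property of the Picard map. Zhang \cite{Zh} bounded the error
of an individual Picard iterate, leaving aside the convergence of the iteration.
We know of no other proof of \cite[Theorem 4]{JPPZ} in the literature.

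In this paper, we compare the computed iterates only with each other. If $x$ and
$y$ are the differences of the forward and backward components of two iterates, we
apply It\^o's formula to
\[
e^{-2\lambda_1t}\big(p_t|x_t|^2-q_t|y_t|^2\big),
\]
where $\lambda_1$ is the one-sided Lipschitz constant of $b$, and $p$ and $q$ are
affine with slopes $-1$ and $1$. The minus sign disposes of the unknown initial
error $y_0$, the term $p_T|x_T|^2$ pays for the coupling through $g$, and the two
slopes do the work of Gronwall's lemma. The resulting inequality shows that the
iterates form a Cauchy sequence, and the theorem follows.

The devices behind this argument are known. Time-dependent indefinite quadratic
forms in $(x,y)$ are the ``bridges'' of Yong's method of continuation
\cite{Yo}, \cite[Chapter 6]{MY}, and exponential weights are used throughout
\cite{PT}. Our derivation of the Cauchy property follows Palais' proof of the
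contraction principle \cite{Pa}. What we add is a choice of weights for which one
computation handles the coupling, the lag of the iteration and the loss together.

Section 2 fixes the assumptions. Section 3 proves the convergence theorem and
deduces \cite[Theorem 4]{JPPZ} from it. Section 4, which is not needed for that
proof, shows how far the smallness condition can be relaxed on short intervals.

\section{Preliminaries}

Let $T>0$, let $W$ be a $d$-dimensional Brownian motion with augmented filtration
$\{\mathcal F_t\}$, and let $X_0\in L^2(\mathcal F_0)$. We write $|\cdot|$ for the
Euclidean norm of a vector or a matrix. Let $M^2$ be the space of progressively
measurable processes with $\E\int_0^T|\varphi_t|^2\rmd t<\infty$, and $S^2$ the
space of continuous adapted processes with $\E\sup_{t\le T}|\varphi_t|^2<\infty$.
A solution of \eqref{eq:FBSDE} is a triple $\Theta=(X,Y,Z)\in M^2$, with values in
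$\R^n\times\R^m\times\R^{m\times d}$, which satisfies both equations.

The coefficients may be random. The following is Assumption 3 of \cite{JPPZ},
together with the continuity that is assumed throughout that paper.

\begin{assu}\label{assu}
The maps $b,\sigma,f$ are progressively measurable and are continuous in
$(x,y,z)$, and $g(x)$ is $\mathcal F_T$-measurable. There are
$\lambda_1,\lambda_2\in\R$ and $k_0,\dots,k_8\ge0$ such that, almost surely and
for all values of the arguments:
\begin{enumerate}[(i)]
\item $\langle b(t,x,y,z)-b(t,x',y,z),x-x'\rangle\le\lambda_1|x-x'|^2$,\\
      $\langle f(t,x,y,z)-f(t,x,y',z),y-y'\rangle\le\lambda_2|y-y'|^2$;
\item $|b(t,x,y,z)-b(t,x,y',z')|\le k_1|y-y'|+k_2|z-z'|$,\\
      $|f(t,x,y,z)-f(t,x',y,z')|\le k_3|x-x'|+k_4|z-z'|$,\\
      $|b(t,x,y,z)|\le|b(t,0,y,z)|+k_0(1+|x|)$,\\
      $|f(t,x,y,z)|\le|f(t,x,0,z)|+k_0(1+|y|)$;
\item $|\sigma(t,x,y,z)-\sigma(t,x',y',z')|^2
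      \le k_5^2|x-x'|^2+k_6^2|y-y'|^2+k_7^2|z-z'|^2$;
\item $|g(x)-g(x')|\le k_8|x-x'|$;
\item $b(\cdot,0,0,0),\ \sigma(\cdot,0,0,0),\ f(\cdot,0,0,0)\in M^2$ and
      $g(0)\in L^2$.
\end{enumerate}
\end{assu}

Throughout, $L>0$ is an upper bound for $k_1,\dots,k_8$. We use two elementary
facts.
\begin{enumerate}
\item[(F1)] For $h=b,\sigma,f$, the map $\Theta\mapsto h(\cdot,\Theta)$ is
continuous from $M^2$ to $M^2$. Indeed, along a convergent sequence the continuity
of $h$ gives convergence in measure, and its linear growth gives uniform
integrability of the squares.
\item[(F2)] The maps $\varphi\mapsto\int_0^\cdot\varphi_s\,\rmd s$ and
$\varphi\mapsto\int_0^\cdot\varphi_s\,\rmd W_s$ are continuous from $M^2$ to
$S^2$, by the inequalities of Cauchy--Schwarz and Doob.
\end{enumerate}

\section{Convergence of the controlled Picard iteration}

\subsection{The iteration and the main theorem}

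Fix $(Y^0,Z^0)\in M^2$. For $k\ge0$, the algorithm selects controls
$Y_0^{k+1}\in L^2(\mathcal F_0)$ and $Z^{k+1}\in M^2$, and produces a triple
$\Theta^{k+1}=(X^{k+1},Y^{k+1},Z^{k+1})\in M^2$ such that
\begin{equation}\label{eq:iter}
\begin{cases}
X_t^{k+1}=X_0+\displaystyle\int_0^t b(s,X_s^{k+1},Y_s^k,Z_s^k)\,\rmd s
      +\int_0^t\sigma(s,X_s^{k+1},Y_s^k,Z_s^k)\,\rmd W_s,\\[2mm]
Y_t^{k+1}=Y_0^{k+1}-\displaystyle\int_0^t f(s,\Theta_s^{k+1})\,\rmd s
      +\int_0^t Z_s^{k+1}\,\rmd W_s .
\end{cases}
\end{equation}
These are the processes that carry a tilde in \cite[(3.8)]{JPPZ}. By (F1) and
(F2), $X^{k+1}$ and $Y^{k+1}$ belong to $S^2$. How the controls are selected plays
no role below. For $k\ge1$, the terminal residual and the loss are
\[
R^k=Y_T^k-g(X_T^k),\qquad J_k=\E|R^k|^2 .
\]

\begin{thm}\label{thm:main}
Let Assumption \ref{assu} hold with
\begin{equation}\label{eq:small}
\lambda_1+\lambda_2\le0,\qquad L(1+T)<\sqrt2-1 .
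\end{equation}
If $J_k\to0$, then \eqref{eq:FBSDE} has a unique solution $(X,Y,Z)$, and
\begin{equation}\label{eq:conv}
\lim_{k\to\infty}\E\Big[\sup_{0\le t\le T}\big(|X_t^k-X_t|^2+|Y_t^k-Y_t|^2\big)
+\int_0^T|Z_t^k-Z_t|^2\,\rmd t\Big]=0 .
\end{equation}
\end{thm}

\begin{proof}
Put $w=L(1+T)$ and $\delta=1-2w-w^2$. By \eqref{eq:small}, $\delta>0$ and
$L\le w<1/2$. Define the positive weights
\[
\rho_t=e^{-2\lambda_1t},\qquad p_t=w+T-t,\qquad q_t=1-w+t,\qquad
\mu_t=(L+L^2)p_t .
\]
Since $p+q=1+T$, they satisfy
\begin{equation}\label{eq:weights}
Lp+Lq=w,\qquad L^2p\le w^2,\qquad q\ge1-w,\qquad \mu\le w+w^2<1 .
\end{equation}
We measure the distance between two iterates by
\[
N_{j,k}^2=\E\int_0^T\rho\,|\Theta^k-\Theta^j|^2\,\rmd t,\qquad
D_{j,k}^2=\E\int_0^T\rho\mu\big(|Y^k-Y^j|^2+|Z^k-Z^j|^2\big)\rmd t .
\]
Then $N$ is equivalent to the distance of $M^2$, $D$ satisfies the triangle
inequality, and $D\le N$.

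\medskip\noindent\emph{Step 1: the basic inequality.}
Fix $j,k\ge0$, and write
\[
(x,y,z)=\Theta^{k+1}-\Theta^{j+1},\qquad (u,v)=(Y^k-Y^j,\,Z^k-Z^j).
\]
Let $\Delta b,\Delta\sigma,\Delta f$ be the corresponding differences of the
coefficients in \eqref{eq:iter}, and set
\[
V=\rho\,\big(p|x|^2-q|y|^2\big).
\]
It\^o's formula gives $\rmd V=\rho A\,\rmd t+\rmd\mathcal M$, where
\begin{equation}\label{eq:A}
\begin{split}
A=-|x|^2-|y|^2
&+p\big(2\langle x,\Delta b\rangle-2\lambda_1|x|^2+|\Delta\sigma|^2\big)\\
&+q\big(2\langle y,\Delta f\rangle+2\lambda_1|y|^2-|z|^2\big).
\end{split}
\end{equation}
The stochastic integral $\mathcal M$ is a martingale, because $x,y\in S^2$ and
$\Delta\sigma,z\in M^2$ imply $\E\langle\mathcal M\rangle_T^{1/2}<\infty$.
By Assumption \ref{assu} and $\lambda_1+\lambda_2\le0$,
\begin{align*}
2\langle x,\Delta b\rangle-2\lambda_1|x|^2
 &\le2L|x|(|u|+|v|)\le L\big(2|x|^2+|u|^2+|v|^2\big),\\
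2\langle y,\Delta f\rangle+2\lambda_1|y|^2
 &\le2L|y|(|x|+|z|)\le L\big(|x|^2+2|y|^2+|z|^2\big),\\
|\Delta\sigma|^2&\le L^2\big(|x|^2+|u|^2+|v|^2\big).
\end{align*}
Insert these bounds in \eqref{eq:A}, and add and subtract $\mu(|y|^2+|z|^2)$:
\begin{align*}
A\le\mu\big(|u|^2+|v|^2-|y|^2-|z|^2\big)
&-(1-2Lp-Lq-L^2p)\,|x|^2\\
&-(1-Lp-2Lq-L^2p)\,|y|^2\\
&-(q-Lp-Lq-L^2p)\,|z|^2 .
\end{align*}
By \eqref{eq:weights}, each of the last three brackets is at least
$1-2w-w^2=\delta$. Therefore
\[
\E V_T-\E V_0\le D_{j,k}^2-D_{j+1,k+1}^2-\delta N_{j+1,k+1}^2 .
\]
Now $V_0\le0$, because $x_0=0$. At time $T$ we have
$|y_T|\le L|x_T|+|R^{j+1}|+|R^{k+1}|$ and $2L^2q_T\le2Lw\le w=p_T$, so that
$V_T\ge-C(|R^{j+1}|^2+|R^{k+1}|^2)$ with $C=4\rho_Tq_T$. Hence
\begin{equation}\label{eq:key}
\delta N_{j+1,k+1}^2+D_{j+1,k+1}^2\le D_{j,k}^2+C\,(J_{j+1}+J_{k+1}).
\end{equation}

\medskip\noindent\emph{Step 2: passage to the limit.}
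Let $\theta=(1+\delta)^{-1/2}<1$ and $\varepsilon_k=(CJ_{k+1})^{1/2}\to0$. As
$D\le N$, \eqref{eq:key} gives
\[
D_{j+1,k+1}\le\theta D_{j,k}+\varepsilon_j+\varepsilon_k .
\]
In particular $a_k=D_{k+1,k}$ satisfies $a_{k+1}\le\theta a_k+o(1)$, so $a_k\to0$.
From $D_{j,k}\le a_j+D_{j+1,k+1}+a_k$ we then get
\[
(1-\theta)D_{j,k}\le a_j+a_k+\varepsilon_j+\varepsilon_k\longrightarrow0
\qquad(j,k\to\infty).
\]
By \eqref{eq:key} again, $N_{j,k}\to0$. Thus $\Theta^k$ converges in $M^2$ to some
$\Theta=(X,Y,Z)$.

By (F1) and (F2), all four integrals in \eqref{eq:iter} converge in $S^2$. So
$X^k$ converges in $S^2$ to (a version of) $X$, and the first equation of
\eqref{eq:FBSDE} holds. It follows that $Y_T^k=g(X_T^k)+R^k\to g(X_T)$ in $L^2$.
The identity
\[
Y_t^k=Y_T^k+\int_t^Tf(s,\Theta_s^k)\,\rmd s-\int_t^TZ_s^k\,\rmd W_s
\]
now shows that $Y^k\to Y$ in $S^2$ and that the second equation holds. This proves
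existence and \eqref{eq:conv}. Finally, Step 1 applies to any two solutions of
\eqref{eq:FBSDE}, with $(u,v)=(y,z)$ and zero residuals. Then \eqref{eq:key} reads
$\delta N^2\le0$, which is uniqueness.
\end{proof}

\begin{rem}
If the existence of a solution $\Theta$ is granted, as it is in \cite{JPPZ}, the
Cauchy argument can be omitted. Take $\Theta$ in place of both $\Theta^j$ and
$\Theta^{j+1}$ in Step 1. The distances $N_k$ and $D_k$ from $\Theta^k$ to
$\Theta$ then satisfy $\delta N_{k+1}^2+D_{k+1}^2\le D_k^2+CJ_{k+1}$, which
yields the error bound
\[
\delta N_{k+1}^2\le\frac{D_0^2}{(1+\delta)^k}
+C\sum_{i=1}^{k+1}\frac{J_i}{(1+\delta)^{k+1-i}} .
\]
\end{rem}

\subsection{The theorem of Ji, Peng, Peng and Zhang}

The smallness hypothesis of \cite[Theorem 4]{JPPZ} is $C_5\le1$, where $L$ bounds
all the constants of Assumption \ref{assu}. The number $C_5$ is defined in the
course of the proof there by
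\begin{gather*}
C_1=(L+3L^2)e^{(4L+3L^2)T},\qquad C_2=C_1(L+L^2)e^{(2L+2L^2)T},\qquad C_3=TC_2,\\
C_4=3L^2C_1+9L^2(C_1+2C_3)+3C_3,\qquad C_5=(C_4+C_3)(T+1).
\end{gather*}
It remains to check that this hypothesis is stronger than ours.

\begin{cor}[{\cite[Theorem 4]{JPPZ}}]\label{cor}
Let Assumption \ref{assu} hold with $\lambda_1+\lambda_2<-(k_4^2+k_5^2)^2/2$ and
$C_5\le1$. If $J_k\to0$, then \eqref{eq:conv} holds, where $(X,Y,Z)$ is the unique
solution of \eqref{eq:FBSDE}.
\end{cor}

\begin{proof}
Clearly $\lambda_1+\lambda_2\le0$. Let $w=L(1+T)$. We have $C_3\ge LT\,C_1$,
$(1+T)C_1\ge w(1+3L)(1+4LT)\ge w(1+3w)$, and $3L^2\ge L-\frac1{12}$. Hence
\[
C_5\ge(1+T)(12L^2C_1+4C_3)\ge4w(1+3w)(3L^2+LT)
\ge4w(1+3w)\big(w-\tfrac1{12}\big).
\]
For $w\ge2/5$ the right side is at least $418/375>1$. So $w<2/5<\sqrt2-1$, and
Theorem \ref{thm:main} applies.
\end{proof}

\begin{rem}
The statement in \cite{JPPZ} also asks that $T$ be small enough. Corollary
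\ref{cor} holds for every $T$ with $C_5\le1$, including the case $C_5=1$. The
estimates in \cite{JPPZ} use Lipschitz bounds for $b$ in $x$ and for $f$ in $y$,
whereas the proof above needs only the one-sided bounds of Assumption \ref{assu}.
\end{rem}

\section{Short time intervals}

Both $C_5\le1$ and \eqref{eq:small} restrict $L$, however small $T$ is. With other
affine weights, the same proof reaches the condition $k_7k_8<1$, which is the
classical condition for local solvability \cite[Chapter 1]{MY}. An example shows
that it cannot be dropped.

\subsection{Large Lipschitz constants}

\begin{prop}\label{prop}
Let Assumption \ref{assu} hold with $k_7k_8<1$. There is $T_0>0$, depending only
on $\lambda_1,\lambda_2,k_1,\dots,k_8$, such that Theorem \ref{thm:main} remains
true when \eqref{eq:small} is replaced by $T\le T_0$.
\end{prop}

\begin{proof}
Choose $c>k_8^2$ with $ck_7^2<1$, and put $\delta=(1-ck_7^2)/4$. Let $T\le1$ be so
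small that
\[
(c+\sqrt T)k_7^2\le1-3\delta,\qquad(1+\sqrt T)k_8^2<c .
\]
In the definition of $V$, take $p_t=c+K(T-t)$ and $q_t=1+Kt$ with $K=T^{-1/2}$.
Then $c\le p\le c+\sqrt T$ and $1\le q\le1+\sqrt T$, and the first two terms of
\eqref{eq:A} are multiplied by $K$. We use
\[
2pk_2|x||v|\le\delta|v|^2+\delta^{-1}p^2k_2^2|x|^2,\qquad
2qk_4|y||z|\le\delta|z|^2+\delta^{-1}q^2k_4^2|y|^2 ,
\]
and obtain, with a constant $B\ge1$ that does not depend on $T$,
\[
A\le(B-K)\big(|x|^2+|y|^2\big)+B|u|^2+(1-2\delta)|v|^2-(1-\delta)|z|^2 .
\]
Suppose also that $K\ge2B+\delta$, and set $Q(u,v)=B|u|^2+(1-2\delta)|v|^2$. Then
\[
A\le Q(u,v)-Q(y,z)-\delta\big(|x|^2+|y|^2+|z|^2\big).
\]
As before $V_0\le0$. Since $q_Tk_8^2<p_T$, Young's inequality gives
$V_T\ge-C(|R^{j+1}|^2+|R^{k+1}|^2)$ for some $C$ independent of $j$ and $k$. Thus
\eqref{eq:key} holds with
$D_{j,k}^2=\E\int_0^T\rho\,Q(Y^k-Y^j,Z^k-Z^j)\,\rmd t$. Since $D^2\le BN^2$,
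Step 2 applies with $\theta=(1+\delta/B)^{-1/2}$.
\end{proof}

\subsection{Example. Zero loss without convergence}

Let $n=m=d=1$, $X_0=0$, $\gamma\ge0$, and
\[
b=-\gamma x,\qquad\sigma=-e^{\gamma(T-t)}z,\qquad f=0,\qquad g(x)=x .
\]
Assumption \ref{assu} holds with $\lambda_1=-\gamma$, $\lambda_2=0$,
$k_0=1+\gamma$, $k_1=\dots=k_4=1$, $k_5=k_6=0$, $k_7=e^{\gamma T}$ and $k_8=1$.
For every $T>0$, the processes
\[
X_t^k=(-1)^ke^{\gamma(T-t)}W_t,\qquad Y_t^k=(-1)^kW_t,\qquad Z_t^k=(-1)^k
\]
satisfy \eqref{eq:iter} with $J_k=0$, and they do not converge.

The case $\gamma=0$ shows that Proposition \ref{prop} fails when $k_7k_8=1$. For
$\gamma=1$ and $T\le1$, all the constants are at most $e$, and
$\lambda_1+\lambda_2<-(k_4^2+k_5^2)^2/2$. So the hypothesis $C_5\le1$ in Corollary
\ref{cor} cannot be replaced by smallness of $T$ alone.

\section{Conclusions}

The convergence theorem of \cite{JPPZ} follows from the single inequality
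\eqref{eq:key} between computed iterates. That inequality also gives existence and
uniqueness for \eqref{eq:FBSDE} whenever the losses tend to zero, and it bounds
the error in terms of the losses. Like the original theorem, these results concern
the iteration in continuous time. They do not address time discretization, or
whether training drives the loss to zero.

\begin{thebibliography}{99}

\bibitem{PP}
E.~Pardoux and S.~Peng.
Adapted solution of a backward stochastic differential equation.
{\em Systems and Control Letters}, 14(1):55--61, 1990.

\bibitem{PT}
E.~Pardoux and S.~Tang.
Forward-backward stochastic differential equations and quasilinear parabolic PDEs.
{\em Probability Theory and Related Fields}, 114(2):123--150, 1999.

\bibitem{EHJ}
W.~E, J.~Han, and A.~Jentzen.
Deep learning-based numerical methods for high-dimensional parabolic partial
differential equations and backward stochastic differential equations.
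{\em Communications in Mathematics and Statistics}, 5(4):349--380, 2017.

\bibitem{JPPZ}
S.~Ji, S.~Peng, Y.~Peng, and X.~Zhang.
Three algorithms for solving high-dimensional fully-coupled FBSDEs through deep
learning.
{\em arXiv:1907.05327}, 2019. Numbering refers to the version of February 2020.

\bibitem{Os}
A.~M. Ostrowski.
The round-off stability of iterations.
{\em Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 47:77--81, 1967.

\bibitem{HL}
J.~Han and J.~Long.
Convergence of the deep BSDE method for coupled FBSDEs.
{\em arXiv:1811.01165}, 2018.

\bibitem{NHO}
B.~Negyesi, Z.~Huang, and C.~W. Oosterlee.
Generalized convergence of the deep BSDE method: a step towards fully-coupled
FBSDEs and applications in stochastic control.
{\em arXiv:2403.18552}, 2024.

\bibitem{BF}
C.~Bender and B.~S. Flierl.
A deep BSDE method for a class of strongly coupled FBSDEs.
{\em arXiv:2609.29285}, 2026.

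\bibitem{RSZ}
C.~Reisinger, W.~Stockinger, and Y.~Zhang.
A posteriori error estimates for fully coupled McKean--Vlasov forward-backward
SDEs.
{\em arXiv:2007.07731}, 2020.

\bibitem{WNL}
Y.~Wang, Y.-H. Ni, and X.~Li.
An optimization-based framework for solving forward-backward stochastic
differential equations: convergence analysis and error bounds.
{\em arXiv:2507.15234}, 2025.

\bibitem{Zh}
X.~Zhang.
A posteriori error analysis for decoupled neural approximations of fully coupled
FBSDEs with control mismatch.
{\em arXiv:2606.29474}, 2026.

\bibitem{Yo}
J.~Yong.
Finding adapted solutions of forward-backward stochastic differential equations:
method of continuation.
{\em Probability Theory and Related Fields}, 107:537--572, 1997.

\bibitem{MY}
J.~Ma and J.~Yong.
{\em Forward-Backward Stochastic Differential Equations and Their Applications}.
Lecture Notes in Mathematics 1702. Springer, 1999.

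\bibitem{Pa}
R.~S. Palais.
A simple proof of the Banach contraction principle.
{\em Journal of Fixed Point Theory and Applications}, 2:221--223, 2007.

\end{thebibliography}

\end{document}
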